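# Nearly polynomial perfect formulations for multilinear 0-1 optimization problems without long β-cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex hull of the standard linearization of a multilinear polynomial in 0-1 variables, under the assumption that its monomials form no β-cycle of length greater than a constant $\ell$. Neither the degree nor the number of short β-cycles is restricted. Let $N$ be the total number of variables and nonlinear monomials. We prove that, for every fixed $\varepsilon>0$, the convex hull has an explicit extended formulation of size $N^{O((\log N)^{\varepsilon})}$. If the bound $\ell$ still holds after the pairwise intersections of the monomials are added, then polynomial size $N^{\ell^{O(1)}}$ suffices. The latter class strictly contains the β-acyclic hypergraphs and those of bounded nest-set width, and on this class the exponent must grow at least linearly with $\ell$. Whether polynomial size can be achieved without the assumption on intersections remains open.

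**Keywords—** multilinear binary optimization, standard linearization, extended formulations, β-cycles, balanced separators

## 1 Introduction

Let $\mathcal S$ be a family of subsets of $[n]=\{1,\dots,n\}$, each with at least two elements. We are concerned with the minimization over $\{0,1\}^n$ of a polynomial

$$f(x)=\sum_{S\in\mathcal S}a_S\prod_{i\in S}x_i+\sum_{i\in[n]}a_ix_i. \tag{1}$$

We call the elements of $[n]$ *variables* and the members of $\mathcal S$ *monomials*, and we put $N=n+|\mathcal S|$. With one new coordinate for each monomial, the problem becomes a linear program over the *multilinear polytope*

$$P^*_{SL}=\operatorname{conv}(X_{SL}),\qquad X_{SL}=\Big\{(x,y)\in\{0,1\}^N \;\Big|\; y_S=\prod_{i\in S}x_i,\ \forall S\in\mathcal S\Big\}. \tag{2}$$

An *extended formulation* of $P^*_{SL}$ is a linear system, possibly with additional unknowns, whose solution set projects onto $P^*_{SL}$. Its *size* is its number of unknowns and constraints. A central question in this area is which families $\mathcal S$ admit a small one.

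Crama and Rodríguez-Heck [6] showed that their 2-link inequalities complete the standard linearization when there are two monomials $S$ and $T$. Their proof branches on the value of the common factor $S\cap T$. When this factor equals one, the two monomials become independent, and the branches are recombined by Balas' theorem [1]. They asked how three or more monomials can be linked.

Most later answers are stated in terms of cycles. A *β-cycle of length* $k\ge3$ consists of distinct variables $i_1,\dots,i_k$ and monomials $S_1,\dots,S_k$ such that

$$S_j\cap\{i_1,\dots,i_k\}=\{i_j,i_{j+1}\},\qquad j=1,\dots,k, \tag{3}$$

where $i_{k+1}=i_1$. The standard linearization is perfect exactly for Berge-acyclic families [3, 8], and the flower inequalities extend this to γ-acyclic families [8]. For families with no β-cycle at all, there is a polynomial algorithm [7] and a polynomial-size extended formulation [9]. Some β-cycles can be tolerated if a width parameter is bounded, such as the treewidth of the incidence graph [4], the nest-set width or nest-set gap [10, 17], or the width of a decision diagram [5].

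In this paper we allow arbitrarily many β-cycles and only bound their length by some $\ell\ge2$. The value $\ell=2$ corresponds to β-acyclic families. We are not aware of any published subexponential bound under this assumption alone, even for $\ell=3$. Let

$$\mathcal S^\cap=\mathcal S\cup\{S\cap T\mid S,T\in\mathcal S,\ |S\cap T|\ge2\}.$$

We prove the following results.

- If $\mathcal S$ has no β-cycle longer than $\ell$, then $P^*_{SL}$ has an extended formulation of size $N^{O((\log N)^\varepsilon)}$, for all fixed $\ell$ and $\varepsilon>0$. This is our main result (Theorem 2).
- If $\mathcal S^\cap$ has no β-cycle longer than $\ell$, then size $N^{\ell^{O(1)}}$ suffices (Theorem 1). This hypothesis covers two monomials, nested monomials, β-acyclic families and families of bounded nest-set width.
- Even when $\mathcal S^\cap=\mathcal S$, size $N^{\ell/8}$ may be necessary for $\ell\ge3$ (Proposition 8).

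The same upper bounds apply to the number of arithmetic operations needed to minimize (1).

The formulation iterates the disjunction on common factors from [6], and turns the recursion into a linear system by the method of Martin, Rardin and Campbell [18] (see also [4]). The work lies in showing that few subproblems are needed. We first prove that, at every binary point, a bounded number of zero variables and of common factors equal to one split the problem in a balanced way. We then show how to forget most of the earlier decisions.

Several ingredients come from graph theory. Branching on vertices whose neighbourhoods meet many small connected sets underlies the quasi-polynomial algorithms for stable sets in graphs without long induced paths or cycles [12, 13]. In particular, our windows are analogous to the cores of tripods in [13]. Separators of bounded diameter in such graphs appear in [14]. Linear programming duality is combined with ε-nets in [2], and separating the boundary of a subproblem to keep it small is a classical device [20].

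Section 2 defines the formulation, and Section 3 proves the separator result. Section 4 treats the polynomial case and the lower bound. Section 5 proves the main theorem, and Section 6 lists some open questions.

## 2 Definition and validity of the formulation

The *incidence graph* $G$ has vertex set $V=[n]\cup\mathcal S$, with $i$ adjacent to $S$ when $i\in S$. Its vertices index the coordinates of a point $w=(x,y)$. A β-cycle of length $k$ is the same as an induced cycle of $G$ with $2k$ vertices. We write $\Gamma(v)$ for the set of neighbours of $v$, and we put $\Gamma[v]=\Gamma(v)\cup\{v\}$ and $\Gamma[A]=\bigcup_{v\in A}\Gamma[v]$. Vertex sets are identified with the subgraphs they induce, and connected sets are nonempty.

**Definition 1.** A *fixing* $F$ consists of a set $F_0$ of variables and of some nonempty lists of monomials. The *common factor* of a list is the intersection of its entries. The union $F_1$ of these common factors is required to be disjoint from $F_0$. The fixing assigns the value $0$ to the vertices of $\Gamma[F_0]$ and the value $1$ to those of $F_1$, and we write $U(F)=\Gamma[F_0]\cup F_1$. Its *length* is $|F_0|$ plus the total number of entries in its lists.

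A *piece of level* $L$ is a connected component of $G-U(F)$, for some fixing $F$ of length at most $L$.

Fix $L\ge1$. The components of $G$ are pieces, since a fixing may be empty.

**Definition 2.** The *options* of a piece $C$ of level $L$ are as follows.

- If $C=\{v\}$, an option assigns a value to $v$. This value is $0$ or $1$ if $v$ is a variable, and it is $1$ if $v$ is a monomial. Such an option has no children.
- If $|C|\ge2$, an option is a fixing $F$ of length at most $L$ such that $F_0\subseteq C$, $U(F)\cap C\neq\emptyset$, and all components of $C\setminus U(F)$ are pieces of level $L$. It assigns the values of $F$ to the vertices of $U(F)\cap C$. Its *children* are the components of $C\setminus U(F)$.

Let $e_C=1$ if $C$ is a component of $G$, and $e_C=0$ otherwise. We introduce an unknown $\varphi_{C,o}\ge0$ for each piece $C$ and each option $o$ of $C$, and we impose

$$\sum_{o}\varphi_{C,o}=e_C+\sum_{(C',o'):\ C\text{ is a child of }o'}\varphi_{C',o'}\qquad\text{for every piece }C, \tag{4}$$

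$$w_v=\sum_{(C,o):\ o\text{ assigns }1\text{ to }v}\varphi_{C,o}\qquad\text{for every }v\in V. \tag{5}$$

Let $Q_L$ be the projection of this system on the coordinates $w$. There are at most $(2N+1)^L$ fixings of length at most $L$. Hence the system has size $N^{O(L)}$ and can be written down in time $N^{O(L)}$.

**Proposition 1. Validity.** *For every family $\mathcal S$ and every $L$, we have $Q_L\subseteq P^*_{SL}$.*

*Proof.* Consider the following process. Start with all components of $G$, select an option for each, and continue with all children. The children of an option are disjoint proper subsets of their parent. So no piece is visited twice, and every vertex receives exactly one value.

We claim that $y_S=\prod_{i\in S\cap C}x_i$ for every visited piece $C$ and every monomial $S\in C$. This is clear if $|C|=1$. Otherwise, let $F$ be the selected option. If $S\in U(F)$, then $S$ contains a variable of $F_0\subseteq C$, and both sides vanish. If $S$ lies in a child, then each variable of $S\cap C$ lies in that child or in $F_1$, and the claim follows by induction. Applied to the components of $G$, the claim shows that the process outputs a point of $X_{SL}$.

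Given a solution $(w,\varphi)$, select the option of each visited piece $C$ at random, with probabilities proportional to $\varphi_{C,o}$. By (4) and induction on decreasing $|C|$, the piece $C$ is visited with probability $\sum_o\varphi_{C,o}$. Thus the process is well defined, and it uses $(C,o)$ with probability $\varphi_{C,o}$. By (5), $w$ is its expected output. □

For the converse inclusion, we consider one binary point at a time. Let $Z\subseteq[n]$, and let $w^Z$ be the point of $X_{SL}$ with $x_i=0$ exactly for $i\in Z$. The elements of $Z$ are called *zeros*. A fixing $F$ is *compatible* if $F_0\subseteq Z$ and $F_1\cap Z=\emptyset$. A *$Z$-piece of level* $L$ is a piece obtained from a compatible fixing of length at most $L$.

A *run* starts from a component $C$ of $G$. In each *move* we choose a compatible fixing $F$, and $C$ is replaced by an arbitrary component of $C\setminus U(F)$. The run stops when a single vertex, or nothing, is left.

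**Proposition 2. A criterion for exactness.** *Suppose that the moves can be chosen, each of length at most $L$ and depending on the history of the run, so that every run stops and visits only $Z$-pieces of level $L$. Then $w^Z\in Q_L$.*

*Proof.* Let $C$ be a $Z$-piece, obtained from a compatible fixing $F'$. A zero of a monomial $S\in C$ is not in $F'_1$, and it is not in $F'_0$ because $S\notin U(F')$. Hence $C$ contains all zeros of its monomials.

It follows that, in a move $F$ from $C$, we may replace $F_0$ by $F_0\cap C$ without changing $U(F)\cap C$. After the moves with $U(F)\cap C=\emptyset$ are skipped, the runs therefore form a forest of options. At a leaf $\{v\}$, select the option assigning $w^Z_v$. This is allowed, because a monomial that forms a $Z$-piece by itself has no zero.

All assigned values agree with $w^Z$. Setting $\varphi_{C,o}=1$ for the selected options, and $0$ for the others, solves (4) and (5) with $w=w^Z$. □

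**Remark 1.** If $Q_L=P^*_{SL}$, then (1) can be minimized with $N^{O(L)}$ additions and comparisons. Treat the pieces by increasing size. For each piece, select an option minimizing the cost of the assigned values plus the optimal costs of its children.

## 3 Separators in the absence of long β-cycles

In this section, $G$ is any bipartite graph with no induced cycle on more than $t=2\ell\ge4$ vertices. We still call its two sides variables and monomials, and we write $i\in S$ for adjacency. A set $Z$ of zeros is fixed.

**Definition 3.** Let $\mu\ge2$. A *block of order* $\mu$ is a set of one of two kinds.

- A *zero block* is a set $\Gamma[z]$ with $z\in Z$. Its only *anchor* is $z$.
- A *factor block* is the common factor of a list $S_1,\dots,S_\mu$ of monomials, not necessarily distinct, such that each zero belongs to at most one entry of the list. Its *anchors* are the $\mu$ entries.

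A factor block contains no zero. So any collection of blocks defines a compatible fixing, whose length is at most the total number of anchors.

Two vertex sets *touch* if they intersect or are joined by an edge. An *exit* from a connected set $A$ is an induced path disjoint from $A$ whose first vertex is the only one with a neighbour in $A$. Its *head* consists of its first $t$ vertices, or of the whole path if it is shorter.

**Proposition 3. Rings and exits.**

1. *Let $A_1,\dots,A_m$ be connected sets, with $m>t$, such that cyclically consecutive sets touch. Then two non-consecutive sets touch.*
2. *If two exits from the same connected set touch, then their heads touch.*

*Proof.* Take a counterexample to the first statement with $\sum_j|A_j|$ minimum. Then each $A_j$ is an induced path in which only the first vertex touches $A_{j-1}$ and only the last vertex touches $A_{j+1}$.

Suppose that $v\in A_j\cap A_{j+1}$. Then $v$ is the last vertex of $A_j$. It has no predecessor, since a predecessor would also touch $A_{j+1}$. Thus $v$ touches $A_{j-1}$, and so does $A_{j+1}$, which is excluded. The sets are therefore disjoint, and their union is an induced cycle with more than $t$ vertices, a contradiction.

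For the second statement, let $q_1q_2\cdots$ and $q'_1q'_2\cdots$ be touching exits from $A$. Let $q'_j$ be the first vertex of the second exit that touches the first exit, and let $q_i$ be the first vertex of the first exit that touches $q'_j$. If $q_i=q'_j$, then $i=j=1$ by minimality. Otherwise $q_1\cdots q_iq'_j\cdots q'_1$ is an induced path, of which only the ends touch $A$. The first statement, applied to its vertices and to $A$, gives $i+j+1\le t$. □

**Proposition 4. Common zeros.** *Let $0<\eta\le1$, and let $\lambda$ be a probability distribution on the monomials with $\lambda(\Gamma(z))\le\eta/(6\ell)$ for all $z\in Z$. Then two independent samples from $\lambda$ have a common zero with probability less than $\eta$.*

*Proof.* Suppose otherwise. Draw $M=\lfloor2\ell/\eta\rfloor+1\le3\ell/\eta$ independent samples $S_1,\dots,S_M$. Call a pair $\{j,k\}$ *clean* if $S_j$ and $S_k$ have a common zero, and the first such zero, in a fixed order of $Z$, lies in no $S_h$ with $h\ne j,k$. Each pair is clean with probability at least $\eta(1-M\eta/(6\ell))\ge\eta/2$. Some outcome thus has at least $\eta M(M-1)/4>\ell(M-1)/2$ clean pairs.

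By the Erdős–Gallai theorem [11], a graph with $M$ vertices and more than $\ell(M-1)/2$ edges has a cycle of length greater than $\ell$. The monomials and the selected zeros along such a cycle of clean pairs form an induced cycle of $G$ with more than $2\ell$ vertices, a contradiction. □

We use two standard facts on set systems of VC-dimension at most $h\ge1$ (see [15] and [19, Chapter 10]). By the Sauer–Shelah lemma, such a system has at most $(d+1)^h$ traces on any $d$ points. By the ε-net theorem, for every probability measure and every $0<\theta\le1/2$, some $O((h/\theta)\log(1/\theta))$ points meet all its sets of measure at least $\theta$.

**Proposition 5. Hitting sets that often touch.** *Let $\Pi$ be a finite set of probability distributions on connected sets with at least $2$ and at most $p$ vertices. Assume that, for every convex combination of members of $\Pi$, two independent samples touch with probability at least $\delta>0$.*

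*Then there is a union of at most $c'(\ell,\mu,p,\delta)$ blocks of order $\mu$ that meets, for each $\pi\in\Pi$, some set in the support of $\pi$. For $\mu=2$, the bound $c'$ is polynomial in $\ell$, $p$ and $1/\delta$.*

*Proof.* We may assume that $\Pi\ne\emptyset$. Put

$$\alpha=\frac{\delta}{4p^2},\qquad \eta=\frac{\alpha^\mu}{\mu^2},\qquad \theta=\min\Big\{\frac{\eta}{6\ell},\ \frac{\delta\alpha^\mu}{8}\Big\}.$$

1. *For every convex combination $\pi$, some block meets a sample from $\pi$ with probability at least $\theta$.*

   Let $R,R'$ be independent samples, and let $\lambda$ be the distribution of a uniformly chosen monomial of $R'$. For every variable $i$,
   $$\lambda(\Gamma(i))\le\Pr[R'\cap\Gamma(i)\ne\emptyset]\le p\,\lambda(\Gamma(i)).$$
   If some zero $z$ has $\lambda(\Gamma(z))>\eta/(6\ell)$, then the block $\Gamma[z]$ will do. Assume that there is no such zero.

   Call a variable $i$ *heavy* if $\lambda(\Gamma(i))\ge\alpha$. Two touching connected sets with at least two vertices each are joined by an edge. By symmetry, a variable of $R$ is thus adjacent to a monomial of $R'$ with probability at least $\delta/2$. If $R$ has no heavy variable, the conditional probability of this event is at most $p^2\alpha=\delta/4$. So $R$ has a heavy variable with probability at least $\delta/4$.

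   Now draw $\mu$ independent monomials from $\lambda$. A given heavy variable lies in all of them with probability at least $\alpha^\mu$. By Proposition 4, two of them share a zero with probability at most $\binom\mu2\eta\le\alpha^\mu/2$. Hence, with probability at least $\alpha^\mu/2$, the list defines a factor block containing the given variable. By averaging, some factor block meets $R$ with probability at least $\delta\alpha^\mu/8$.

2. By the minimax theorem, there is a distribution $\sigma$ on blocks such that, for every $\pi\in\Pi$, a random block meets a sample from $\pi$ with probability at least $\theta$. For a vertex set $R$, let $\mathcal H(R)$ be the set of blocks meeting $R$. The support of every $\pi\in\Pi$ then contains a set $R$ with $\sigma(\mathcal H(R))\ge\theta$.

3. We bound the VC-dimension of the sets $\mathcal H(R)$ with $1\le|R|\le p$. No $\ell+1$ vertices on one side of $G$ are shattered by neighbourhoods, since they would lie on an induced cycle with $2\ell+2$ vertices.

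   Consider $h$ blocks, and let $Y$ be the set of their anchors, so that $|Y|\le\mu h$. For $v\notin Y$, the trace $\Gamma(v)\cap Y$ determines which of these blocks contain $v$. The vertices of $G$ therefore have at most $2(\mu h+1)^\ell+\mu h\le3(\mu h+1)^\ell$ membership patterns. If the $h$ blocks are shattered, then $2^h\le(3(\mu h+1)^\ell)^p$, and so $h=O(p\ell\log(p\ell\mu))$.

The ε-net theorem, applied to $\sigma$ and $\theta$, provides the required blocks. □

**Proposition 6. Balanced separators.** *There is an integer $c=c(\ell,\mu)\ge2$, with $c(\ell,2)\le\ell^{O(1)}$, such that the following holds. For every probability distribution $\omega$ on the vertices of $G$, there is a union $U$ of at most $c$ blocks of order $\mu$ such that every component $K$ of $G-U$ with $|K|\ge2$ satisfies $\omega(K)\le1-1/c$.*

*Proof.* Put $m=t+1$, $\rho=3t+2$ and $\gamma=1/(32m^2)$. We refer to $\omega$ as the weight. For a connected set $H$, let $B_H(r,j)$ be the ball of radius $j$ around $r$, with distances measured in $H$.

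A *hub* is a connected set $H$ with a root $r\in H$, such that $|H|\ge2$, $\omega(H)\ge3/4$, and every component of $H\setminus B_H(r,\rho)$ has weight at most $\gamma$. For $u\in H\setminus\{r\}$, fix a shortest path $\Lambda(H,u)$ from $r$ to $u$ in $H$. Let $\Lambda(H,r)$ be any edge of $H$ at $r$. We call these paths *legs*. The *window* $W(H,u)$ consists of the first $\rho+t+2$ vertices of the leg, or of the whole leg if it is shorter.

Steps 1 and 2 remove all hubs. Steps 3 and 4 cut what remains.

1. *Let $H$ be a hub and $D$ a connected set of $G$. The vertices $u$ for which $D$ touches $\Lambda(H,u)$ but not $W(H,u)$ have total weight at most $\gamma$.*

   These vertices lie outside $B_H(r,\rho)$. It suffices to show that no two of them, say $u$ and $u'$, lie in different components of $H\setminus B_H(r,\rho)$.

   Suppose they do, and write $\Lambda(H,u)=v_0v_1\cdots$ with $v_0=r$. The $t$ vertices $v_{\rho+2},\dots,v_{\rho+t+1}$ belong to the window, so they do not touch $D$. They do not touch $\Lambda(H,u')$ either, because that leg lies in the union of $B_H(r,\rho)$ and the component of $u'$. The other vertices of $\Lambda(H,u)$, together with $\Lambda(H,u')$ and $D$, form a connected set. This set touches only the first and the last of those $t$ vertices, contrary to Proposition 3(1).

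2. *A bounded number of blocks meet all hubs.*

   For a hub $H$, let $\pi_H$ be the distribution of $W(H,u)$ when $u$ is drawn from $\omega$ conditioned on $H$. A convex combination of the $\pi_H$ amounts to drawing $H$ at random first. Fix such a combination. Let $(H,u)$ and $(H',u')$ be independent samples, and let $\xi$ be the probability that their legs touch.

   Draw independent hubs $H_1,\dots,H_m$ from the same distribution, with indices taken modulo $m$. Each $H_j\cap H_{j+1}$ has weight at least $1/2$. Draw $u_j$ from $\omega$ conditioned on this intersection, independently for each $j$, and let
   $$A_j=\Lambda(H_j,u_j)\cup\Lambda(H_{j+1},u_j).$$
   These sets are connected, and consecutive ones share a root. By Proposition 3(1), a leg of some $A_i$ always touches a leg of a non-consecutive $A_j$.

   There are at most $2m^2$ such pairs of legs, and the two legs of a pair are independent. Moreover, the distributions of $(H_j,u_j)$ and of $(H_{j+1},u_j)$ are pointwise at most twice that of $(H,u)$. Hence $1\le2m^2\cdot4\xi$, that is, $\xi\ge4\gamma$.

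   Apply Step 1 to $H'$ with $D=\Lambda(H,u)$, and then to $H$ with $D=W(H',u')$. Each application excludes an event of probability at most $4\gamma/3$. So the two windows touch with probability at least $4\gamma-8\gamma/3\ge\gamma$. Proposition 5, with $p=4t+4$ and $\delta=\gamma$, gives a union $U_1$ of blocks that meets every hub.

3. We may now assume that $G-U_1$ has a component $C$ with $|C|\ge2$ and $\omega(C)>1-\gamma$, since otherwise we take $U=U_1$. *There is a vertex $a\in C$ such that all components of $C\setminus B_C(a,2t+1)$ have weight at most $1/2$.*

   Choose $r\in C$, and let $j\ge0$ be minimal such that all components of $C\setminus B_C(r,j)$ have weight at most $1/2$. If $j=0$, take $a=r$. Otherwise, let $K$ be the component of $C\setminus B_C(r,j-1)$ of weight greater than $1/2$, and let $E=K\cap B_C(r,j)$. Every component of $C\setminus E$ is contained in $K\setminus B_C(r,j)$ or is disjoint from $K$. In both cases its weight is at most $1/2$.

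   Take shortest paths to $r$ from two vertices of $E$, and delete their first vertices. This gives two exits from $K$ that end at $r$. Their heads touch by Proposition 3(2), so the two vertices of $E$ are at distance at most $2t+1$ in $C$. Any $a\in E$ therefore has the required property.

4. Since $C$ avoids $U_1$, it is not a hub with root $a$. So some component $K'$ of $C\setminus B_C(a,\rho)$ has weight greater than $\gamma$. Let $K_0$ be the component of $C\setminus B_C(a,2t+1)$ containing $K'$. The set $A=C\setminus K_0$ is connected, and $\omega(A)\ge1/2-\gamma\ge\gamma$.

   Fix $b\in K'$, and consider the exits from $A$ in $C$ that end at $b$. Their heads pairwise touch by Proposition 3(2). Proposition 5, applied to the point masses on these heads with $p=t$ and $\delta=1$, gives a union $U_2$ of blocks meeting all of them.

   Suppose that a component of $C\setminus U_2$ meets both $A$ and $K'$. Take a shortest path in $K_0\setminus U_2$ from a vertex adjacent to $A$ to a vertex touching $K'$. It is an exit from $A$. Its first $t$ vertices are within distance $3t+1$ of $a$, whereas $K'$ is at distance at least $3t+3$ from $a$. The path therefore has more than $t$ vertices. Only its last vertex touches $K'$, so it extends through $K'$ to an exit ending at $b$. The head of this exit avoids $U_2$, a contradiction.

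Let $U=U_1\cup U_2$. Every component of $G-U$ misses $A$ or $K'$, and so has weight at most $1-\gamma$. It remains to choose $c$ at least as large as $1/\gamma$ and as the bound on the number of blocks used. For $\mu=2$, both are polynomial in $\ell$. □

The next observation explains the role of the anchors.

**Proposition 7. Anchors locate blocks.** *Let $U$ be a union of blocks, let $K$ be a component of $G-U$, and let $B$ be a block meeting $K$. If $B$ is a zero block, or if some anchor of $B$ lies outside $U$, then $K$ contains an anchor of $B$.*

*Proof.* Let $B=\Gamma[z]$. The only block containing the zero $z$ is $B$ itself, and $B\not\subseteq U$. Hence $z\notin U$. In both cases, then, $B$ has an anchor $v\notin U$. Since $B\subseteq\Gamma[v]$ and $B$ meets $K$, we get $v\in K$. □

## 4 The case of short β-cycles among pairwise intersections

We return to the incidence graph $G$ of $\mathcal S$ and to the runs of Section 2, for a fixed set $Z$. Say that a list $\mathcal B$ of blocks *describes* $C$ if $C$ is a component of $G-\bigcup\mathcal B$. We use three operations.

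- **Recording.** Suppose that $\mathcal B$ describes the current set, and that we make one or more moves, using a list $\mathcal B'$ of blocks altogether. Then $\mathcal B$ and $\mathcal B'$ together describe the new set $C$.
- **Discarding.** In this situation, let $K$ be the component of $G-\bigcup\mathcal B'$ containing $C$. The blocks of $\mathcal B$ that miss $K$ can be deleted from the description. Indeed, the component containing $C$ is still a subset of $K$ after the deletion. It thus avoids the deleted blocks and equals $C$.
- **Balancing.** A *balancing move of order* $\mu$ uses the blocks given by Proposition 6 for the uniform distribution on the current set. It ends the run or multiplies the size of the set by at most $1-1/c$. A run contains at most $1+c\ln N$ such moves.

**Theorem 1.** *If $\mathcal S^\cap$ has no β-cycle of length greater than $\ell\ge2$, then $P^*_{SL}=Q_L$ for some $L\le\ell^{O(1)}$ depending only on $\ell$. In particular, $P^*_{SL}$ has an extended formulation of size $N^{\ell^{O(1)}}$.*

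*Proof.* Fix $Z$, and let $c=c(\ell,2)$. Construct $G^+$ from $G$ as follows. For every pair of monomials $S,T$, possibly equal, with $S\cap T\cap Z=\emptyset$, add a monomial vertex $v_{S,T}$ adjacent to $S\cap T$. On an induced cycle with at least six vertices, the monomial vertices have distinct neighbourhoods of size at least two. Such a cycle of $G^+$ is therefore a β-cycle of $\mathcal S^\cap$, and Section 3 applies to $G^+$.

The new vertices have no zeros, so $G$ and $G^+$ have the same zero blocks. A factor block of $G^+$ with an anchor $v_{S,T}$ is contained in $S\cap T$. Thus every block of order $2$ of $G^+$ is contained in a block of order $2$ of $G$. Enlarging $U$ preserves the conclusion of Proposition 6, so that proposition holds for $G^+$ with blocks of $G$.

Give each block of order $2$ of $G$ a *representative* in $G^+$, namely $z$ for $\Gamma[z]$ and $v_{S,T}$ for $S\cap T$. The latter block is also the factor block of the list $(v_{S,T},v_{S,T})$, and $v_{S,T}$ belongs to no block. Let $U$ be any union of blocks of $G$. By Proposition 7, a block that meets a component of $G^+-U$ has its representative in that component.

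We now alternate two moves, starting each round with a description by at most $2c^2$ blocks.

1. Make a balancing move of order $2$. The description $\mathcal B$ now has at most $2c^2+c$ blocks.
2. If $\mathcal B$ is not empty, apply Proposition 6 to $G^+$, where $\omega$ is the distribution of the representative of a uniformly chosen member of $\mathcal B$. Move with the resulting blocks of $G$, and let $U$ be their union.

If the run has not stopped, the current set lies in a component of $G^+-U$ with at least two vertices. At most $(1-1/c)|\mathcal B|$ members of $\mathcal B$ meet that component, and the others can be discarded. The number of blocks left is at most

$$(1-1/c)(2c^2+c)+c<2c^2.$$

Every run stops, and no description has more than $2c^2+2c$ blocks. Proposition 2 gives $w^Z\in Q_L$ for $L=4c^2+4c$. Since $Z$ is arbitrary, Proposition 1 completes the proof. □

**Remark 2.** A family has *nest-set width* at most $k$ [17] if its variables can be partitioned into sets $R_1,R_2,\dots$ of size at most $k$ with the following property: for each $j$, the sets $S\setminus(R_1\cup\dots\cup R_j)$, taken over the monomials $S$ meeting $R_j$, are nested. The case $k=1$ is β-acyclicity.

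Such families satisfy the hypothesis of Theorem 1 with $\ell=k+1$. Indeed, the same partition works for $\mathcal S^\cap$, because the intersection of two nested sets is one of them. Given a β-cycle, consider, as in [17], the first $R_j$ containing one of its variables. If two of its variables were outside $R_j$, then two of its monomials would meet $R_j$ and have incomparable remainders. The cycle thus has at most $k+1$ variables.

The exponent in Theorem 1 cannot be made independent of $\ell$.

**Proposition 8. A lower bound.** *For every $\ell\ge3$, there are arbitrarily large families with $\mathcal S^\cap=\mathcal S$ and with no β-cycle longer than $\ell$, for which every extended formulation of $P^*_{SL}$ has at least $N^{\ell/8}$ inequalities.*

*Proof.* Let $q=2^b\ge\ell$. Take $\ell$ disjoint sequences of $q-1$ variables, and let $A_{j,a}$ consist of the first $a$ variables of sequence $j$, for $0\le a<q$. Let $\mathcal S$ consist of all sets $A_{j,a}\cup A_{k,a'}$ with $j\ne k$ that have at least two elements. Then $\mathcal S^\cap=\mathcal S$ and $N\le\ell^2q^2\le q^4$. Two variables of the same sequence have nested neighbourhoods, so a β-cycle contains at most one variable from each sequence.

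At a point of $X_{SL}$, let $h_j\in\{0,\dots,q-1\}$ be the number of leading ones in sequence $j$. The indicator of the event "$h_j\ge a$ and $h_k\ge a'$" is a coordinate of the point or a constant. Hence every function of $(h_j,h_k)$ is affine on $X_{SL}$.

Write the numbers $h_j$ in binary, and let $u\in\{0,1\}^{\ell b}$ be the vector of all their digits. Every entry of $uu^{\mathsf T}$ is affine on $X_{SL}$, and every $u$ occurs. So $\operatorname{conv}\{uu^{\mathsf T}\mid u\in\{0,1\}^{\ell b}\}$ is an affine image of $P^*_{SL}$. By a theorem of Kaibel and Weltge [16], every extended formulation of this polytope has at least $(3/2)^{\ell b}$ inequalities. Finally, $(3/2)^{\ell b}\ge q^{\ell/2}\ge N^{\ell/8}$. □

**Remark 3.** Already for $\ell=3$, these families have unbounded nest-set width, since the first set $R_1$ must contain a whole sequence. Their incidence graphs contain large complete bipartite graphs, and so have unbounded treewidth. Theorem 1 is therefore not a consequence of the known results on these two parameters.

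## 5 The general case

Adding pairwise intersections may create long β-cycles. For example, let $A$ and $B$ be large disjoint sets, and let $\mathcal S$ consist of the sets $A\cup\{b\}$ and $B\cup\{a\}$, for $a\in A$ and $b\in B$. Its β-cycles have length at most four, while $\mathcal S^\cap$ contains every pair $\{a,b\}$.

In general, then, we cannot use the graph $G^+$, and a factor block has to be located through its anchors in $G$. The difficulty is that a new separator may remove these anchors. However, each zero block removes at most one anchor of a given factor block. Blocks of high order can therefore be discarded with the help of separators of much lower order.

**Theorem 2.** *Let $\ell\ge2$ and $\varepsilon>0$. There is a constant $\kappa=\kappa(\ell,\varepsilon)$ such that, whenever $\mathcal S$ has no β-cycle of length greater than $\ell$ and $N\ge2$,*

$$P^*_{SL}=Q_L\qquad\text{for }L=\lceil\kappa(\log N)^\varepsilon\rceil .$$

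*In particular, for fixed $\ell$ and $\varepsilon$, the polytope $P^*_{SL}$ has an extended formulation of size $N^{O((\log N)^\varepsilon)}$. It also has one of size $N^{\ell^{O(1)}\log N}$, where the implied constant is absolute.*

*Proof.* Fix $Z$. If we make only balancing moves of order $2$, then every description has at most $c(1+c\ln N)$ blocks, where $c=c(\ell,2)$. By Propositions 1 and 2, this proves the last statement. It also proves the first one for bounded $N$, so we may assume that $N$ is large in terms of $\ell$ and $\varepsilon$.

Let $k=\lceil2/\varepsilon\rceil+1$ and $\mu_k=2$. We choose integers $\mu_k<\mu_{k-1}<\dots<\mu_1$ in this order. Writing $c_g=c(\ell,\mu_g)$, we require that

$$\mu_g>c_{g+1}r_g,\qquad\text{where } r_g=\lceil c_{g+1}\ln(2\mu_g)\rceil,\qquad g=1,\dots,k-1. \tag{6}$$

This is possible because $r_g$ grows only logarithmically with $\mu_g$. All these numbers depend only on $\ell$ and $\varepsilon$.

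The description of the current set is kept in $k$ lists $\mathcal B_1,\dots,\mathcal B_k$, initially empty. The list $\mathcal B_g$ holds blocks of order $\mu_g$.

1. *Halving a list.* Let $g<k$. We show how to discard at least half of $\mathcal B_g$ while adding fewer than $\mu_g$ blocks to $\mathcal B_{g+1}$, unless the run stops in the meantime.

   Consider the multiset of all anchors of the members of $\mathcal B_g$. It has at most $\mu_g|\mathcal B_g|$ elements. Put $K_0=V$. For $j=1,\dots,r_g$, as long as $K_{j-1}$ contains one of these anchors, do the following.

   - Apply Proposition 6 to $G$, with order $\mu_{g+1}$ and with $\omega$ uniform on the multiset of anchors in $K_{j-1}$. Let $U_j$ be the union of the resulting blocks.
   - Move with these blocks, and record them in $\mathcal B_{g+1}$.
   - Let $K_j$ be the component of $G-(U_1\cup\dots\cup U_j)$ containing the current set.

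   While the run continues, $K_j$ has at least two vertices. It lies in $K_{j-1}$ and in a component of $G-U_j$. So it contains at most a fraction $1-1/c_{g+1}$ of the anchors in $K_{j-1}$. By the choice of $r_g$, the last set $K$ of this sequence contains at most $|\mathcal B_g|/2$ anchors.

   By (6), the union $U$ of the sets $U_j$ is made of fewer than $\mu_g$ blocks. Only zero blocks contain monomials, and each of them contains at most one entry of the list defining a given factor block. Every factor block of $\mathcal B_g$ therefore has an anchor outside $U$. By Proposition 7, every member of $\mathcal B_g$ that meets $K$ has an anchor in $K$. So at most half of the members meet $K$, and we discard the others.

2. *Emptying a list.* Put
   $$M=\lceil(\log N)^\varepsilon\rceil,\qquad b=\max\{c_1,\ \mu_1(2+\log_2M)\}.$$
   Since $N$ is large, $b\le M$. If $g<k$ and $|\mathcal B_g|<2M$, then at most $2+\log_2M$ halvings empty $\mathcal B_g$. They add at most $b$ blocks to $\mathcal B_{g+1}$.

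3. *The choice of moves.* We repeat the following round until the run stops. Make a balancing move of order $\mu_1$, and record its blocks in $\mathcal B_1$. Then, for $g=1,\dots,k-1$ in this order, empty $\mathcal B_g$ if it has at least $M$ members.

   At the start of a round, each of $\mathcal B_1,\dots,\mathcal B_{k-1}$ has fewer than $M$ members. During the round, each receives at most $b\le M$ new ones. These lists thus always have fewer than $2M$ members, as Step 2 requires.

4. *The last list.* A run has at most $1+c_1\ln N$ rounds, so $O(\log N)$ blocks enter $\mathcal B_1$ in total. Each time $\mathcal B_g$ is emptied, at least $M$ blocks leave it and at most $b$ enter $\mathcal B_{g+1}$. The number of blocks that ever enter $\mathcal B_k$ is therefore
   $$O\big((b/M)^{k-1}\log N\big)=O(1),$$
   because $M^{k-1}\ge(\log N)^2$ and $b=O(\log\log N)$.

At all times, the current set is described by $O(M)$ blocks, each with at most $\mu_1$ anchors. The implied constants depend only on $\ell$ and $\varepsilon$. Every run stops, so Proposition 2 gives $w^Z\in Q_L$ for a suitable $\kappa$. This holds for every $Z$, and Proposition 1 yields $P^*_{SL}=Q_L$. □

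**Remark 4.** The bounds of Theorems 1 and 2 carry over, under the same hypotheses, to two related objects.

- The convex envelope of $f$ over $[0,1]^n$. Its value at $x$ is the minimum of $\sum_Sa_Sy_S+\sum_ia_ix_i$ over all $y$ with $(x,y)\in P^*_{SL}$.
- The set covering polytope $\operatorname{conv}\{u\in\{0,1\}^n\mid\sum_{i\in S}u_i\ge1,\ \forall S\in\mathcal S\}$. It is the image of the face $y=0$ of $P^*_{SL}$ under $u=\mathbf 1-x$.

## 6 Conclusions

We have shown that β-cycles of bounded length cannot make the multilinear polytope much more complex than it is in the acyclic case, whatever their number and whatever the degree of the polynomial. Repeated disjunctions on variables and on common factors give a perfect extended formulation of size $\exp((\log N)^{1+o(1)})$. The size is polynomial when the pairwise intersections of the monomials create no long β-cycle either. The construction needs no decomposition of the hypergraph as input. Its constants are very large, however, and we make no claim about its practical use.

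The main open question is whether polynomial size holds under the hypothesis of Theorem 2 alone. Our proof loses a growing factor in the exponent, because blocks can only be discarded by means of blocks of lower order. It would also be interesting to know whether the exponent in Theorem 1 can be reduced to $O(\ell)$, which would match Proposition 8. Finally, the 2-links arise in [6] by projecting a single disjunction on a common factor. Projecting the system (4)–(5) for small $\ell$ might yield useful inequalities linking many monomials in the original space.
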